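# Worst-case convergence thresholds for coordinating guiding vector fields on directed and switching graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coordinating guiding vector field of Yao, Garcia de Marina, Sun and Cao steers robots onto parametric paths or surfaces and regulates their parametric separations. Their convergence theorem requires a fixed undirected graph. We determine how far the same field tolerates directed communication, in terms of a bound $M$ on the Jacobians of the parametrizations.

For paths, let $k$ be a scalar path-following gain and $D>0$ a bound on each robot's total coupling gain. Global convergence holds for all such paths and all uniformly rooted switching graphs if and only if $D/k+\max\{M-1,0\}^2\le1$. It is then exponential, and it tolerates bounded time-stamped delays.

For each fixed rooted graph without delays, we characterize a critical value $\mu$ by a linear matrix inequality. If $M<\mu$, convergence is global and exponential in every dimension and for all gains. If $M>\mu$, it fails on suitable manifolds for every choice of scalar gains. Undirected graphs have $\mu=\infty$, so the original theorem is a special case. The directed $N$-cycle has $\mu^2=2\sin(\pi/N)/(1-\sin(\pi/N))$, and this value is already sharp for surfaces in $\mathbb R^3$.

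## I. Introduction

Radio links between mobile robots are often one-way, intermittent and delayed. Linear consensus tolerates all three, provided that some robot's information reaches the whole team sufficiently often. A guidance law built around a consensus term need not inherit this robustness.

In the coordinating guiding vector field of [1], the robots run consensus on virtual coordinates that also react to their physical positions. A correction received from a neighbor creates a path-following error, and this error later moves the virtual coordinate again. On a fixed undirected graph, symmetry makes the exchange dissipative. This paper asks when it remains harmless without symmetry.

### A. Related work

Theorems 1 and 2 of [1], which build on the single-robot field of [2], give global asymptotic convergence on paths and surfaces. They assume a fixed connected undirected graph and bounded first and second derivatives of the parametrizations. The conclusion of [1] suggests, without proof, that switching graphs can be handled under additional conditions from linear consensus theory.

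The extensions to moving paths [3] and curvature-constrained robots [4] keep the graph undirected. The designs in [5] use other coordination terms to obtain flexible orderings. Closest to our question, Lu et al. [6] assume a directed spanning tree and bounded derivatives. They state global convergence "under specific parametric settings" and defer the proof to a journal version. We show that these two assumptions alone do not suffice for all gains.

Other controllers are available. Coordinated path following with communication losses and delays is treated in [7]. In [8], feeding forward the actual rate of a shared path parameter decouples the path error and gives exponential convergence. Our results concern the field of [1] without such changes.

Several of our tools have precedents.

- Contraction of an enclosing interval is standard for linear consensus; see Moreau [9].
- The robots satisfy a dissipation inequality of negative-imaginary type, a property used for consensus in [10].
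- Sector angles of Laplacians give synchronization conditions for linear agents in [11]. Their relation to cycle lengths is in the spirit of [12].
- Our separation argument follows those for the S-procedure and the Kalman–Yakubovich–Popov lemma [13], [14].
- Our rotating solutions resemble cyclic pursuit with an offset angle [15].

### B. Contributions

We call the supremum of the Jacobian norm of a parametrization its *slope*. There are three contributions.

1. For paths with scalar gains, we give a condition that each robot can check locally. It guarantees global exponential convergence on every uniformly rooted switching graph with bounded time-stamped delays (Theorem 1). Whenever the bounds violate it, some paths and graph defeat three robots (Theorem 2).
2. For every fixed rooted graph without delays, we find the supremum of the slopes for which global convergence holds on all manifolds of all dimensions (Theorem 3). This contains Theorems 1 and 2 of [1], makes their convergence exponential, and removes their bound on second derivatives.
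3. We bound this critical slope by the longest cycle and by the spectrum, and we compute it for normal Laplacians (Theorem 4).

Section II recalls the field. Sections III and IV treat switching and fixed graphs, respectively. Section V gives examples, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $s_+:=\max\{s,0\}$, and $\iota:=\sqrt{-1}$. The all-ones vector is $\mathbf 1$, and the length of an interval $J$ is $|J|$. The indices $i,j$ label $N\ge2$ robots.

### B. Graph theory

A graph $\mathcal G$ has weights $a_{ij}\ge0$ with $a_{ii}=0$. There is an edge $j\to i$ if $a_{ij}>0$. The Laplacian is defined by $(L\theta)_i=\sum_ja_{ij}(\theta_i-\theta_j)$.

The graph is *rooted* if some vertex has a directed path to every other vertex. In that case $0$ is a simple eigenvalue of $L$ with eigenvector $\mathbf 1$, and all other eigenvalues have positive real part. The Laplacian of a strongly connected graph has a positive left null vector [16].

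### C. The coordinating guiding vector field

Robot $i$ has position $x_i\in\mathbb R^n$, virtual coordinate $w_i\in\mathbb R^m$, and a parametrization $f_i\in C^2(\mathbb R^m,\mathbb R^n)$. Put

$$\phi_i:=x_i-f_i(w_i),\qquad F_i:=Df_i(w_i),\qquad M_i:=\sup_w\|Df_i(w)\|.$$

The slopes $M_i$ are finite throughout. The integral curves of the field satisfy

$$\dot x_i=F_i\omega-K_i\phi_i,\qquad \dot w_i=\omega+F_i^\top K_i\phi_i+c_i, \tag{1}$$

$$c_i=-K_c\sum_ja_{ij}\,(w_i-w_j-\Delta_{ij}). \tag{2}$$

Here $\omega\in\mathbb R^m$ is the desired parametric velocity, and $\Delta_{ij}=w_i^*-w_j^*$ are the desired separations. The gains $K_i$ and $K_c=\mathrm{diag}\{k_{c1},\dots,k_{cm}\}$ are positive diagonal matrices. The path field of [1] is the case $m=1$, $\omega=(-1)^n$, and its surface field is the case $m=2$.

With $\theta_i:=w_i-w_i^*-\omega t$ and $u_i:=\dot\theta_i$, the system becomes

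$$u_i=F_i^\top K_i\phi_i+c_i,\qquad \dot\phi_i=-K_i\phi_i-F_iu_i,\qquad c_i=K_c\sum_ja_{ij}(\theta_j-\theta_i). \tag{3}$$

Along any solution with bounded weights, (3) is linear with bounded coefficients. Solutions therefore exist for all $t\ge0$. The *composite error* is

$$e:=(\phi_1,\dots,\phi_N,\ \theta_1-\theta_N,\dots,\theta_{N-1}-\theta_N).$$

## III. Motion coordination on paths over switching graphs

### A. Mathematical problem formulation

Let $m=1$, $K_i=k_iI$ and $K_c=k_c$. The weights $a_{ij}(t)$ and the delays $\tau_{ij}(t)\in[0,\bar\tau]$ are piecewise continuous. Initial data are continuous on $[-\bar\tau,0]$.

Messages carry time stamps, so Robot $i$ can use $w_j(t-\tau_{ij})+\omega\tau_{ij}$ in place of $w_j$ in (2). The last equation of (3) becomes

$$c_i(t)=k_c\sum_ja_{ij}(t)\big(\theta_j(t-\tau_{ij}(t))-\theta_i(t)\big). \tag{4}$$

For $\bar\tau=0$ this is exactly (2).

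**Assumption 1 (Uniformly rooted graph).** There are $T,\delta_0>0$ such that, for every $t\ge0$, the edges $j\to i$ with $\int_t^{t+T}a_{ij}\ge\delta_0$ form a rooted graph.

**Problem 1.** Find the slopes and gains for which $e\to0$ and $\dot w_i\to\omega$ from all initial data, for all paths and all graphs satisfying Assumption 1.

### B. Convergence analysis

The interval spanned by the $\theta_i$ need not shrink, because path errors feed back into the virtual coordinates. We therefore enlarge it. Let $r_i:=\max\{1,M_i\}$, and let $J(t)$ be the smallest interval containing all the numbers

$$\theta_i(s)\pm\|\phi_i(s)\|/r_i,\qquad 1\le i\le N,\quad t-\bar\tau\le s\le t.$$

**Theorem 1 (Motion coordination on paths).** In the setting of Section III-A, let Assumption 1 hold. Suppose that there are constants $D_i>0$ with $k_c\sum_ja_{ij}(t)\le D_i$ for all $t$, and

$$\frac{D_i}{k_i}+(M_i-1)_+^2\le1,\qquad i=1,\dots,N. \tag{5}$$

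Then there are $C,\alpha>0$ such that, along every solution of (1) and (4), the intervals $J(t)$ are nested and

$$|J(t)|\le Ce^{-\alpha t}|J(0)|.$$

In particular, $e\to0$ and $\dot w_i\to\omega$ exponentially.

*Proof.* See Appendix A. ∎

Condition (5) does not involve $N$, $T$, $\bar\tau$, $\omega$ or the curvature of the paths. It cannot be relaxed, even under the derivative bounds of [1].

**Theorem 2 (Necessity).** Let $\omega\ne0$, and let $M,k,k_c>0$ satisfy $k_c/k+(M-1)_+^2>1$. Then there are

- three smooth embedded planar paths with slopes at most $M$ and bounded second derivatives, and
- a periodic graph satisfying Assumption 1, with a single edge of weight one at each time,

such that (1)–(2), with $K_i=kI$ and no delays, has a solution with $e\not\to0$.

*Proof.* See Appendix C. ∎

Here one can take $D_i=k_c$. The two theorems thus solve Problem 1 for common bounds $M$, $D$ and a common gain $k$, including the case of equality in (5).

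## IV. Coordinated maneuvering on surfaces over directed graphs

### A. Mathematical problem formulation

Now $m$, $n$ and the gain matrices are arbitrary. The graph is fixed, and there are no delays.

**Assumption 2.** The graph $\mathcal G$ is rooted.

This assumption is necessary. Without it, two disjoint groups receive no outside information and can keep different values of $\theta$ forever.

**Problem 2.** Given $\mathcal G$, find the slopes for which $e\to0$ and $\dot w_i\to\omega$ from all initial states, on all manifolds.

### B. The critical slope

The obstruction is a rigid motion of the points $\theta_i$ that the consensus term can sustain. For $M>0$ define

$$\psi_M(c,u):=(c-u)^\top u-M^{-2}\|c-u\|^2=-M^{-2}(c-u)^\top\big(c-(1+M^2)u\big). \tag{6}$$

Thus $\psi_M(c,u)\ge0$ means that $c$ lies in the closed ball whose diameter joins $u$ to $(1+M^2)u$. In that case $c=0$ if and only if $u=0$.

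**Definition 1.** A *rigid motion of level $M$* consists of points $\theta_1,\dots,\theta_N$ in some $\mathbb R^m$, not all equal, a skew-symmetric matrix $A$ and a vector $b$, such that

$$u_i:=A\theta_i+b\quad\text{and}\quad c_i:=\sum_ja_{ij}(\theta_j-\theta_i)$$

satisfy $\psi_M(c_i,u_i)\ge0$ for every $i$. The *critical slope* $\mu(\mathcal G)$ is the infimum of these levels, with $\inf\emptyset=\infty$.

Let $E:=[\,I_{N-1}\ \ {-\mathbf 1}\,]$, and let $\hat L$ consist of the first $N-1$ columns of $L$. Then $L=\hat LE$.

**Lemma 1.** For each $M>0$, exactly one of the following holds.

(a) There are a symmetric matrix $Q$ and numbers $p_i\ge0$ such that, for all nonzero $(y,u)\in\mathbb R^{N-1}\times\mathbb R^N$,

$$2y^\top QEu+\sum_ip_i\,\psi_M\big(-(\hat Ly)_i,\,u_i\big)<0. \tag{7}$$

(b) There is a rigid motion of level $M$.

In case (b), the motion can be chosen with $m\le N-1$.

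*Proof.* See Appendix D. ∎

Condition (7) is a linear matrix inequality in $(Q,p)$, and $\psi_M$ is nondecreasing in $M$. Hence $\mu(\mathcal G)$ can be located by bisection.

### C. Convergence analysis

**Theorem 3 (Motion coordination on manifolds).** Let Assumption 2 hold.

(i) Suppose that $\max_iM_i<\mu(\mathcal G)$. For any $m$, $n$, $\omega$ and gains, there are $C,\alpha>0$ such that every solution of (1)–(2) satisfies

$$\|e(t)\|+\max_i\|\dot w_i(t)-\omega\|\le Ce^{-\alpha t}\|e(0)\|.$$

(ii) Suppose that $M>\mu(\mathcal G)$. Then there is $m\le N-1$ with the following property. For all $k,k_c>0$ and $\omega\ne0$, there are smooth embeddings $f_i:\mathbb R^m\to\mathbb R^{m+1}$, with slopes at most $M$ and bounded second derivatives, such that (1)–(2) with $K_i=kI$ and $K_c=k_cI$ has a solution on which $\|e\|$ is a positive constant.

*Proof.* See Appendix D. ∎

To estimate the critical slope, define

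$$\beta(\sigma):=\sqrt{\frac{2\sigma}{1-\sigma}},\qquad \beta(1):=\infty,\qquad \sigma_L:=\min_{\lambda\in\operatorname{spec}L\setminus\{0\}}\frac{\operatorname{Re}\lambda}{|\lambda|}.$$

Let $\ell\le N$ be the length of the longest simple directed cycle, with $\ell:=2$ if there is none.

**Theorem 4 (Value of the critical slope).** Let Assumption 2 hold.

(i) We have $\beta(\sin(\pi/\ell))\le\mu(\mathcal G)\le\beta(\sigma_L)$. If $L$ is normal, then $\mu(\mathcal G)=\beta(\sigma_L)$.

(ii) If $M>\beta(\sigma_L)$, the conclusion of Theorem 3(ii) holds with $m=2$, that is, for surfaces in $\mathbb R^3$.

(iii) Let $M>\sqrt2\,\beta(\sigma_L)$, $k>0$ and $\omega\ne0$. There are $k_c>0$ and smooth regular planar paths, with slopes at most $M$ and bounded second derivatives, such that (1)–(2) with $K_i=kI$ has a solution with $e\not\to0$.

*Proof.* See Appendix E. ∎

**Corollary 1.** Let $\mathcal G$ be connected and undirected, or rooted with no simple directed cycle longer than two. Then the conclusion of Theorem 3(i) holds for all finite slopes.

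*Proof.* In the first case $L$ is normal and $\sigma_L=1$. In the second case $\ell=2$. Either way, $\mu(\mathcal G)=\infty$. ∎

The undirected case contains Theorems 1 and 2 of [1].

**Remark 1.** Theorem 4(i) gives $\mu(\mathcal G)\ge\beta(\sin(\pi/N))>0$. Replace $f_i(w)$, $\omega$ and $w_i^*$ by $f_i(\varepsilon w)$, $\omega/\varepsilon$ and $w_i^*/\varepsilon$. This preserves the manifolds and the desired physical motions, and it multiplies the slopes by $\varepsilon$. One rescaling, depending only on $N$ and the slopes, therefore gives global exponential convergence on every fixed rooted graph. Parameter scaling is proposed in [1] for another purpose, namely avoiding saturation.

**Remark 2.** The paths of Theorem 4(iii) define cylinders $(s,v)\mapsto(f_i(s),v)$, on which the two virtual coordinates decouple. These surfaces have the additive form considered in [6]. So a spanning tree and bounded derivatives do not guarantee convergence for all gains in that class either.

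## V. Examples

**Example 1.** Paths parametrized by arc length have $M_i=1$. Suppose that the weights are $0$ or $1$ and that each robot hears at most two others at a time. By Theorem 1, the choice $k_i\ge2k_c$ works for any team size under Assumption 1.

**Example 2.** The directed $N$-cycle with unit weights has a normal Laplacian with $\sigma_L=\sin(\pi/N)$. Hence

$$\mu^2=\frac{2\sin(\pi/N)}{1-\sin(\pi/N)}.$$

This gives $\mu\approx3.60$ for $N=3$, $\mu=\sqrt2$ for $N=6$, and $\mu\approx0.314$ for $N=67$. The torus in the 67-robot simulation of [1] has slope $3$. After rescaling with $\varepsilon=0.1$, a one-way ring suffices for any gains.

Since $\mu\to0$ as $N\to\infty$, Theorem 1 has no analogue for surfaces that is independent of team size. By Theorem 4(ii), every choice of $M,k,k_c>0$ fails for some surfaces on a long enough cycle.

## VI. Conclusion and future work

The slope of the parametrization determines how much asymmetry the coordinating guiding vector field tolerates. We found the exact worst-case condition for paths with scalar gains on switching graphs. We also found the critical slope of every fixed rooted graph, taken over manifolds of all dimensions.

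The results concern integral curves, and each negative result exhibits one nonconvergent solution on specially constructed manifolds. Three questions remain open: the case $M=\mu(\mathcal G)$; the threshold for paths alone on a fixed graph, where Theorem 4 leaves a factor $\sqrt2$ for normal Laplacians; and sharp conditions for surfaces on switching graphs.

## Appendix A. Proof of Theorem 1

Condition (5) says that $0<D_i\le\bar D_i:=k_ir_i(2-r_i)$. In particular, $r_i<2$. Fix $t_0\ge0$, let $H:=\max J(t_0)$, and let $W:=|J(t_0)|$. For Robot $i$, omitting its index, put

$$\rho:=\|\phi\|/r,\qquad b:=H-\theta,\qquad g:=b-\rho,$$

$$d:=k_c\sum_ja_{ij},\qquad s:=k_c\sum_ja_{ij}\,b_j(t-\tau_{ij}).$$

Then $c=db-s$. Set $z:=1-F^\top\phi/(r\|\phi\|)$ if $\phi\ne0$, and $z:=1$ otherwise. Thus $0\le z\le2$.

The function $\rho$ is locally Lipschitz, and its derivative vanishes at any zero of $\rho$ where it exists. Hence (3) gives, almost everywhere,

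$$u=kr^2(1-z)\rho+db-s,\qquad \dot\rho=-k\rho-(1-z)u. \tag{8}$$

It follows that $\dot g=k\rho-zu$. Substituting $b=g+\rho$ and the identity

$$k\big[1-r^2z(1-z)\big]=k(1-rz)^2+z\bar D, \tag{9}$$

we obtain

$$\dot g=\rho\big[k(1-rz)^2+z(\bar D-d)\big]+z(s-dg). \tag{10}$$

The bracket is nonnegative. For given functions $F_i(t)$, the equations are invariant under $(\theta,\phi)\mapsto(-\theta,-\phi)$. Every statement below therefore also applies to the lower end of $J(t_0)$.

*Step 1: the intervals are nested.* Let $\nu(t)$ be the maximum of $(-g_i(t'))_+$ over all $i$ and all $t'\in[t_0-\bar\tau,t]$. Then $\nu(t_0)=0$.

Since $b_j\ge g_j$, (10) gives $\dot g_i\ge-2\bar D_i\nu$ almost everywhere on $\{g_i<0\}$. Hence $\nu(t)\le2\max_i\bar D_i\int_{t_0}^t\nu$, and Gronwall's inequality gives $\nu\equiv0$. Consequently $0\le\rho_i\le b_i$ and $J(t)\subseteq J(t_0)$ for $t\ge t_0$.

*Step 2: all virtual coordinates leave one end.* Let $\Lambda:=\max_i(k_ir_i^2+\bar D_i)$. By (8) and Step 1, $\dot b_i\ge-\Lambda b_i+s_i$. The functions $B_i(t):=e^{\Lambda(t-t_0)}b_i(t)$ therefore satisfy

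$$\dot B_i\ge k_c\sum_ja_{ij}B_j(t-\tau_{ij})\ge0,\qquad t\ge t_0. \tag{11}$$

Put $\delta:=\min\{1,k_c\delta_0\}$, $t_l:=t_0+l(T+\bar\tau)$, and

$$U_l:=\{i:B_i(t_l)\ge\delta^lW/2\}.$$

Define $U_l'$ in the same way from the lower end. Both families increase with $l$, and $U_0\cup U_0'$ contains every robot.

Suppose that neither $U_l$ nor $U_l'$ contains every robot. The graph of Assumption 1 for the window $[t_l+\bar\tau,t_{l+1}]$ has a root in one of these sets, say $U_l$. It then has an edge $j\to i$ with $j\in U_l$ and $i\notin U_l$. Integrating (11) over the window shows that $i\in U_{l+1}$.

The sum of the two cardinalities starts at $N$ or more, and it increases until one set is full. One set is therefore full at $l=N-1$. By symmetry, assume it is $U_{N-1}$.

*Step 3: the enlarged interval contracts.* Define

$$\kappa:=\min_ik_i(1-r_i^2/4)>0,\qquad T_*:=(N-1)(T+\bar\tau)+2\bar\tau+1/\kappa,$$

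and $\eta:=\tfrac12\delta^{N-1}e^{-\Lambda T_*}W$. On $[t_{N-1}+\bar\tau,\,t_0+T_*]$, every robot has $b\ge\eta$ and $s\ge d\eta$.

Whenever $g\le\eta/2$ on this interval, we have $\rho\ge\eta/2$ and $s-dg\ge d\eta/2$. Then (9), (10) and $z(1-z)\le1/4$ give

$$\dot g\ge\frac\eta2\big[k(1-rz)^2+z\bar D\big]\ge\frac{\kappa\eta}{2}.$$

Since $g\ge0$, every robot has $g\ge\eta/2$ on $[t_0+T_*-\bar\tau,\,t_0+T_*]$. Hence

$$|J(t_0+T_*)|\le\big(1-\tfrac14\delta^{N-1}e^{-\Lambda T_*}\big)|J(t_0)|.$$

Iteration proves the exponential bound. By (4) and (8), both $\|e\|$ and $|u_i|$ are bounded by constant multiples of $|J|$. ∎

## Appendix B. Realizing prescribed Jacobians

All the counterexamples first solve (3) with prescribed functions $F_i(t)$. The next lemma turns such a solution into an exact solution of the nonlinear system.

**Lemma 2.** Let $\omega\ne0$. Let $(\theta_i,\phi_i)$ solve (3) for $t\in\mathbb R$ with prescribed $F_i(t)$ and bounded $u_i$. Assume one of the following.

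(a) We have $m=1$. Each $F_i$ is smooth, $F_i$ and $\dot F_i$ are bounded, and $F_i$ is constant near every time at which $\theta_i$ is not smooth.

(b) We have $F_i=\begin{bmatrix}\eta I_m\\ g_i(t)^\top\end{bmatrix}$ with $\eta>0$. The functions $u_i$ and $g_i$ are smooth, and they and each of their derivatives are bounded.

For small $\varepsilon>0$, there are smooth $f_i$ with bounded second derivatives and $M_i\le\sup_t\|F_i(t)\|+O(\varepsilon)$ such that $(\varepsilon\theta_i,\varepsilon\phi_i)$ are the error variables of a solution of (1)–(2). In case (a), the term $O(\varepsilon)$ is absent. In case (b), the $f_i$ are embeddings.

*Proof.* Let $\gamma_i(t):=w_i^*+\omega t+\varepsilon\theta_i(t)$, with $\varepsilon\sup\|u_i\|\le\|\omega\|/2$. It suffices to arrange $Df_i(\gamma_i(t))=F_i(t)$. Then $w_i=\gamma_i$ and $x_i=f_i(\gamma_i)+\varepsilon\phi_i$ solve (1)–(2), by the linearity of (3). We omit the index $i$.

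(a) The map $\gamma$ is a bi-Lipschitz bijection of $\mathbb R$. Define $f':=F\circ\gamma^{-1}$. This function is locally constant wherever $\gamma^{-1}$ is not smooth. Elsewhere, $f''=(\dot F/\dot\gamma)\circ\gamma^{-1}$ is bounded.

(b) Use orthonormal coordinates $(s,v)\in\mathbb R\times\mathbb R^{m-1}$ with $s$ along $\omega$. The curve $\gamma$ is a graph $v=\Gamma(s)$ with $\Gamma'=O(\varepsilon)$. Regard $g=(g_\parallel,g_\perp)$ as a function of $s$, so that $g'=O(1)$. With the sine taken entrywise, set

$$h(s,v):=\int_0^s\big(g_\parallel+g_\perp^\top\Gamma'\big)+\varepsilon\,g_\perp(s)^\top\sin\frac{v-\Gamma(s)}{\varepsilon}.$$

On the curve, $\nabla h=g$. Everywhere, $\|\nabla_vh\|\le\|g_\perp(s)\|$ and $\partial_sh=g_\parallel(s)+O(\varepsilon)$. For fixed $\varepsilon$, the second derivatives of $h$ are bounded. Take $f(w):=(\eta w,h(w))$, for which $\|Df\|^2=\eta^2+\|\nabla h\|^2$. ∎

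## Appendix C. Proof of Theorem 2

Put $\chi:=k_c/k$, and choose $M'\in(0,M)$ with $\chi+(M'-1)_+^2>1$. There is $p\in(0,M')$ such that

$$P(y):=(y-p)(py+\chi)-y$$

satisfies $P(M')>0$. If $\chi>1$, any small $p$ works. If $\chi\le1$, then $M'>1$ and $M'^2+\chi>2M'$. In that case $p=(M'^2-\chi)/(2M')$ gives

$$P(M')=\frac{(M'^2+\chi)^2}{4M'}-M'>0.$$

*Step 1: an expanding period.* Robot 3 never has an incoming edge, and we take $\theta_3=0$ and $\phi_3=0$. Consider (3) for $X=(\theta_1,\theta_2,\phi_1,\phi_2)\in\mathbb R^6$, with $F_2=F_3=0$ and $F_1=(q(t),0)^\top$. Start at $X_0=(1,1,0,0)$. Write $g:=1-\theta_1$, and let $\varphi$ be the first entry of $\phi_1$. One period has three phases.

*Phase 1: edge $3\to1$, with $q=M'$.* Here $g=k_ct+O(t^2)$ and $\varphi=M'k_ct+O(t^2)$. Stop early enough that $g>0$, $\varphi>0$ and $P(\varphi/g)>0$.

*Phase 2: edge $2\to1$, with $q=p$.* Now $\theta_2=1$, and

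$$u_1=kp\varphi+k_cg,\qquad \dot g=-u_1,\qquad \dot\varphi=-k\varphi-pu_1.$$

While $g>0$, the ratio $y:=\varphi/g$ obeys $\dot y=kP(y)$. The quadratic $P$ has a positive leading coefficient and $P(0)<0$. So $y$ starts above the larger root and blows up in finite time.

Hence $g$ reaches zero. At that time $\varphi>0$, because $\varphi\ge0$ and a nonzero solution of a linear system cannot vanish. Thus $\dot g<0$ there. Stop slightly later, when $\theta_1=\xi>1$.

*Phase 3: edge $1\to2$, with $q=0$, for a time $S$.* As $S\to\infty$, the transition matrix of this phase tends to the map $X\mapsto\theta_1X_0$.

The transition matrix of the whole period therefore tends to a matrix with eigenvector $X_0$ and eigenvalue $\xi$. Fix $S$ so large that its spectral radius exceeds one, and repeat the phases periodically. The resulting graph satisfies Assumption 1 with root 3.

*Step 2: smoothing.* For uniformly bounded $F_i$, the transition matrix depends continuously on the $F_i$ in $L^1$. We may therefore replace them by smooth periodic functions $(q_i(t),\eta)^\top$ and keep the spectral radius above one. We take $|q_i|\le M'$, with $q_i=0$ near the switching times, and $0<\eta^2\le M^2-M'^2$.

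*Step 3: a bounded solution.* Replace each $F_i$ by $\varsigma F_i$, where $0\le\varsigma\le1$. At $\varsigma=0$, the $\phi_i$ decouple and decay. The period map on $(\theta_1,\theta_2)$ is then a nonnegative matrix that sends $(1,1)$ to a vector with both entries below one. So the spectral radius is below one at $\varsigma=0$.

By continuity, it equals one for some $\varsigma\in(0,1)$. An eigenvalue of modulus one gives a complex solution that is bounded on $\mathbb R$ and does not tend to zero. Its real or imaginary part has the same properties.

Apply Lemma 2(a) to this solution. Since $\theta_3=0$, we have $e\not\to0$. The second coordinate of each path has constant derivative $\varsigma\eta\ne0$, so the paths are embedded. ∎

## Appendix D. Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1.* Suppose that both (a) and (b) hold. Put $y_i:=\theta_i-\theta_N$, apply (7) to each of the $m$ coordinates, and add. The total is negative, because some $y_i\ne0$. The terms containing $Q$ sum to $2\sum_{i,j}Q_{ij}y_i^\top Ay_j=0$, and the remaining sum is nonnegative. This is a contradiction.

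Now suppose that (a) fails. Consider the quadratic map

$$\Psi(y,u):=\Big(y(Eu)^\top+(Eu)y^\top,\ \big(\psi_M(-(\hat Ly)_i,u_i)\big)_{i=1}^N\Big).$$

The convex hull of the image of the unit sphere is compact. If it missed the closed convex cone $\{0\}\times[0,\infty)^N$, strict separation would give $(Q,p)$ as in (a). Hence a finite sum $\sum_q\Psi(y^q,u^q)$, with nonzero pairs $(y^q,u^q)$, lies in this cone.

Set $\theta_i:=(y_i^q)_q$ for $i<N$, $\theta_N:=0$, $u_i:=(u_i^q)_q$ and $v_i:=u_i-u_N$. With $c_i$ as in Definition 1,

$$\theta_i^\top v_j+v_i^\top\theta_j=0,\qquad \psi_M(c_i,u_i)\ge0\qquad\text{for all }i,j. \tag{12}$$

The $\theta_i$ are not all zero, since otherwise all $c_i$, and hence all $u_i$, would vanish.

Project the $u_i$ orthogonally onto $S:=\operatorname{span}\{\theta_i\}$. This preserves the equalities in (12). It does not decrease $\psi_M(c_i,u_i)$, because $c_i\in S$.

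If $\sum_jt_j\theta_j=0$, then by (12) the vector $\sum_jt_jv_j\in S$ is orthogonal to every $\theta_i$, so it vanishes. Thus $A\theta_j:=v_j$ defines a linear map of $S$, which is skew-symmetric by (12). With $b:=u_N$, this is a rigid motion of level $M$ in dimension $\dim S\le N-1$. ∎

*Proof of Theorem 3(i).* Choose $M$ with $\max_iM_i<M<\mu(\mathcal G)$, and take $(Q,p)$ from Lemma 1. Setting $y=0$ in (7) shows that every $p_i>0$.

Setting $u=-\hat Ly$ shows that $y^\top Qy$ strictly decreases along the nonzero solutions of $\dot y=-E\hat Ly$. This system is linear consensus in relative coordinates, so its solutions tend to zero. Hence $Q$ is positive definite.

By (3), $\|c_i-u_i\|\le M_i\|K_i\phi_i\|$, and so

$$\frac{d}{dt}\frac{\phi_i^\top K_i\phi_i}{2}=-\|K_i\phi_i\|^2+(c_i-u_i)^\top u_i\le\psi_M(c_i,u_i)-\Big(1-\frac{M_i^2}{M^2}\Big)\|K_i\phi_i\|^2. \tag{13}$$

Let $\theta^q,u^q,c^q\in\mathbb R^N$ collect the $q$-th coordinates of all robots, and put $y^q:=E\theta^q$. Then $\dot y^q=Eu^q$ and $c^q=-\hat L(k_{cq}y^q)$. Define

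$$V:=\sum_{q=1}^mk_{cq}\,(y^q)^\top Qy^q+\frac12\sum_ip_i\,\phi_i^\top K_i\phi_i.$$

This is a positive definite quadratic form in $e$. The function $\psi_M$ is additive over coordinates. Combining (13) with (7) at the points $(k_{cq}y^q,u^q)$ gives, for some $\varepsilon>0$,

$$\dot V\le-\varepsilon\sum_qk_{cq}^2\|y^q\|^2-\sum_ip_i\Big(1-\frac{M_i^2}{M^2}\Big)\|K_i\phi_i\|^2.$$

Thus $\dot V\le-2\alpha V$ for some $\alpha>0$. By (3), $\|u_i\|$ is bounded by a constant multiple of $\|e\|$. ∎

*Proof of Theorem 3(ii).* Take a rigid motion of level $M'<M$ with $m\le N-1$, and choose $M''\in(M',M)$. Multiply $(A,b)$ and the $c_i$ by $k_c$, so that the $c_i$ are as in (3).

Next, multiply $(A,b)$ by a number strictly between $(1+M'^2)/(1+M''^2)$ and $1$. By the ball description of (6), each robot now satisfies either $c_i=u_i=0$ or $\psi_{M''}(c_i,u_i)>0$.

Let the points move by $\dot\theta_i=A\theta_i+b$. Then $u_i$, $c_i$ and $\theta_i-\theta_N$ all evolve by the rotation $e^{At}$. For $\eta>0$ put

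$$\zeta_i:=-\eta(kI+A)^{-1}u_i,\qquad \tilde c_i:=c_i+k\eta\,\zeta_i.$$

Choose $\eta$ so small that $\eta^2+M''^2<M^2$ and $\psi_{M''}(\tilde c_i,u_i)>0$ whenever $u_i\ne0$. For those robots define

$$\varrho_i:=\sqrt{(\tilde c_i-u_i)^\top u_i},\qquad g_i:=(u_i-\tilde c_i)/\varrho_i.$$

For the other robots set $\varrho_i:=0$ and $g_i:=0$. Each $\varrho_i$ is constant in time, and $\|g_i\|<M''$. Moreover,

$$u_i=k\eta\zeta_i+\varrho_ig_i+c_i,\qquad \dot\zeta_i=-k\zeta_i-\eta u_i,\qquad 0=-\varrho_i-g_i^\top u_i.$$

These are exactly the equations (3) for $\phi_i=(\zeta_i,\varrho_i/k)$ and $F_i=\begin{bmatrix}\eta I_m\\ g_i^\top\end{bmatrix}$. The norm of $e$ is a positive constant, and $\sup_t\|F_i\|<M$. Lemma 2(b) completes the proof. ∎

## Appendix E. Proof of Theorem 4

For $0<\sigma\le1$ we use the equivalence

$$2\sqrt{1+M^2}\le(2+M^2)\sqrt{1-\sigma^2}\iff\sigma\le\frac{M^2}{2+M^2}\iff M\ge\beta(\sigma), \tag{14}$$

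and the expansion

$$M^2\psi_M(c,u)=(2+M^2)\,c^\top u-\|c\|^2-(1+M^2)\|u\|^2. \tag{15}$$

*Step 1: the upper bound and part (ii).* We may assume $\sigma_L<1$. Choose a nonzero eigenvector $z$ with $Lz=\lambda z$, where $\lambda=|\lambda|e^{-\iota\vartheta}$, $\cos\vartheta=\sigma_L$ and $0<\vartheta<\pi/2$. The entries of $z$ are not all equal.

In $\mathbb C\cong\mathbb R^2$, take $\theta_i=z_i$ and $u_i=\iota\nu z_i$, with $\nu=|\lambda|/\sqrt{1+M^2}$. Then $c_i=-\lambda z_i$, so

$$\|c_i\|=\sqrt{1+M^2}\,\|u_i\|,\qquad c_i^\top u_i=\|c_i\|\|u_i\|\sin\vartheta.$$

By (14) and (15), this is a rigid motion of level $M$ for $M=\beta(\sigma_L)$. That proves the upper bound. The proof of Theorem 3(ii) keeps the dimension of the motion, which gives (ii).

*Step 2: sectors.* Let $\Sigma_\sigma:=\{\zeta\in\mathbb C:\operatorname{Re}\zeta\ge\sigma|\zeta|\}$, a convex cone. For a strongly connected component $\mathcal C$, let $L_{\mathcal C}$ be the Laplacian of the induced subgraph. Let $\Pi=\mathrm{diag}\{\pi_i\}$ be formed from a positive left null vector of $L_{\mathcal C}$. We claim that

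$$z^*\Pi L_{\mathcal C}z\in\Sigma_\sigma\qquad\text{for all }\mathcal C\text{ and all complex }z \tag{16}$$

holds with $\sigma=\sin(\pi/\ell)$, and also with $\sigma=\sigma_L$ if $L$ is normal.

The matrix $\Pi L_{\mathcal C}$ is the Laplacian of a graph with equal incoming and outgoing weight at each vertex. Removing cycles one at a time writes it as a nonnegative combination of Laplacians of simple directed cycles, of lengths $l\le\ell$. Each of these is normal, with eigenvalues $1-e^{2\pi\iota q/l}\in\Sigma_{\sin(\pi/\ell)}$. This proves the first claim.

If $L$ is normal, then $L^\top\mathbf 1=0$, so incoming and outgoing weights agree. No edge enters the set of roots, and hence none leaves it. Thus $\mathcal G$ is strongly connected and we may take $\Pi=I$. Unitary diagonalization of $L$ proves the second claim.

*Step 3: (16) implies $\mu(\mathcal G)\ge\beta(\sigma)$.* Take a rigid motion of level $M$. Since $\mathcal G$ is rooted, some $c_i$ is nonzero. In a topological order of the components, let $\mathcal C$ be the first that contains such a robot. Let $\mathcal U$ be the set of robots outside $\mathcal C$ that have a path to $\mathcal C$. Then $c_i=u_i=0$ on $\mathcal U$.

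- Suppose that $\mathcal U\ne\emptyset$. No edge enters $\mathcal U$, and it induces a rooted graph, so its points $\theta_i$ coincide. Move the origin to this point. Then $b=0$.
- Suppose that $\mathcal U=\emptyset$. Then $\sum_{i\in\mathcal C}\pi_ic_i=0$. Move the origin so that $b\in\ker A$, which is the orthogonal complement of the range of $A$.

Write $\langle c,u\rangle_\pi:=\sum_{i\in\mathcal C}\pi_ic_i^\top u_i$. In both cases,

$$\langle c,u\rangle_\pi=\langle c,A\theta\rangle_\pi,\qquad \|A\theta\|_\pi\le\|u\|_\pi.$$

Also $c=-B\theta$ on $\mathcal C$, where $B$ is $L_{\mathcal C}$ plus a nonnegative diagonal matrix. By (16), $z^*\Pi Bz\in\Sigma_\sigma$ for all $z$.

Split $\mathbb R^m$ orthogonally into $\ker A$ and planes on which $A$ acts as multiplication by some $\iota\nu$. Let $z$ collect the components of the $\theta_i$, $i\in\mathcal C$, in one such plane. This plane contributes to $\langle c,A\theta\rangle_\pi$ at most

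$$|\nu|\,|\operatorname{Im}(z^*\Pi Bz)|\le\sqrt{1-\sigma^2}\,\|\nu z\|_\pi\|Bz\|_\pi.$$

Summing over the planes and using the Cauchy–Schwarz inequality gives

$$\langle c,u\rangle_\pi\le\sqrt{1-\sigma^2}\,\|c\|_\pi\|u\|_\pi.$$

On the other hand, (15) and $\psi_M(c_i,u_i)\ge0$ give

$$(2+M^2)\langle c,u\rangle_\pi\ge\|c\|_\pi^2+(1+M^2)\|u\|_\pi^2\ge2\sqrt{1+M^2}\,\|c\|_\pi\|u\|_\pi.$$

Both norms are positive, so (14) yields $M\ge\beta(\sigma)$. Together with Steps 1 and 2, this proves (i).

*Step 4: part (iii).* Take $\lambda$, $z$ and $\vartheta$ from Step 1. For parameters $R,\nu>0$ and $\Omega$, prescribe

$$F_i(t)=R(\cos\Omega t,\sin\Omega t)^\top,\qquad \theta_i(t)=\operatorname{Re}(z_ie^{\iota\nu t}),$$

$$\phi_i(t)=-\int_0^\infty e^{-ks}F_i(t-s)\,u_i(t-s)\,ds.$$

The equation for $\dot\phi_i$ in (3) holds. Since $F_i(t)^\top F_i(t-s)=R^2\cos\Omega s$, the equation for $u_i$ holds if

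$$\iota\nu(1+R^2G)=-k_c\lambda,\qquad G:=\frac k2\left(\frac1{k+\iota(\nu-\Omega)}+\frac1{k+\iota(\nu+\Omega)}\right). \tag{17}$$

A gain $k_c>0$ satisfying (17) exists when $\arg(1+R^2G)=\pi/2-\vartheta=\arcsin\sigma_L$.

Set $\Omega=\nu+k\xi$ and let $\nu\to\infty$. Then $G\to1/(2(1-\iota\xi))$. As $\xi$ varies, this limit traces the circle with center $1/4$ and radius $1/4$, except for the origin. Hence $\arg(1+M^2G)$ can be made arbitrarily close to $\arcsin\big(M^2/(4+M^2)\big)$.

This angle exceeds $\arcsin\sigma_L$, because $M>\sqrt2\,\beta(\sigma_L)$. Fix $\nu$ and $\Omega$ with $\arg(1+M^2G)>\arcsin\sigma_L$. By continuity, some $R\in(0,M)$ gives the required argument.

Since the entries of $z$ are not all equal, $e\not\to0$. Lemma 2(a) supplies the paths, with $\|f_i'\|\equiv R$. ∎
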